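# Reciprocal Monotonicity and Manipulation-Robust Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which restrictions on manipulation make a continuous density sufficient for identification in regression discontinuity designs. A restriction lists the score changes that units can make. If it is described by polynomial inequalities, it validates the density test if and only if, to first order at the cutoff $c$, manipulation is monotone in the reciprocal $1/(R-c)$ of the centered running variable. When this condition fails, we compute the largest bias that a continuous density can hide. We also give necessary and sufficient conditions for several cutoffs and for multi-dimensional running variables.

*Keywords:* Regression Discontinuity Design; Manipulation; Density Test

---

A continuous density supports a regression discontinuity (RD) design only together with an assumption about how the running variable is manipulated. McCrary (2008) suggested monotonicity: manipulation moves all scores in one direction. Ishihara and Sawada (2020) introduced potential running variables, showed that monotonicity is neither necessary nor sufficient, and proved that one-sided manipulation is sufficient. Their framework makes it possible to ask for all the assumptions that work.

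In this study, we answer that question for assumptions about which score changes are possible. Let $X=R^*(0)$ be the score without manipulation and $R$ the realized score. A *restriction* is a set $A$ that contains $(X,R)$ with probability one. It is *manipulation-robust* if a continuous density implies identification, whoever manipulates and whichever permitted change each unit makes.

The answer is monotonicity in a different variable. Apart from reversing the inequality and allowing errors of smaller order at the cutoff, the condition is
$$
\frac{1}{R-c}\ \ge\ \frac{1}{R^*(0)-c}.
$$
It is sufficient for every restriction. It is necessary for every restriction described by finitely many polynomial inequalities.

For example, a teacher may lift failing scores over the passing mark. She may also lower passing scores toward the mark and push failing scores further below it. The density test remains valid under any combination of the three. If she instead combines the first practice with raising passing margins by a fixed percentage, the test can fail. This happens even though every change is upward and every manipulated student passes.

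With cutoffs $c_1,\dots,c_J$, the reciprocal is replaced by a function $\sum_j p_j/(R-c_j)$. Robustness then no longer requires one-sidedness. Manipulation that hides at one cutoff may be forced to show at another.

## I. Related literature and contributions

First, we contribute to the study of what the density test establishes. Hahn, Todd, and van der Klaauw (2001) give the continuity condition for identification, and Lee (2008) derives it from imprecise control of the score. The closest result is Theorem 1 of Ishihara and Sawada (2020), whose framework we use. Gerard, Rokkanen, and Rothe (2020) bound treatment effects under a high-level one-sided condition. For a running variable that is the maximum of two scores, Hait (2026) shows that a continuous density excludes bias under one-directional feedback, and gives outer bounds otherwise.

These conditions are all sufficient ones. That opposite manipulations can cancel is known from McCrary (2008) and Ishihara and Sawada (2020). We determine exactly which manipulations are opposite. To our knowledge, this gives the first necessary and sufficient condition on score changes, and the first exact worst-case bias for a general restriction.

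Second, we contribute to designs with several cutoffs or scores, which Ishihara and Sawada leave open. Crippa (2025), Samiahulin (2026), and Bugni, Crippa, and Restrepo (2026) test density continuity along a boundary. We characterize when that null hypothesis implies identification.

Our tools are standard. They are the classical link between a density at zero and the tails of the reciprocal, convex separation in the form of Gordan's alternative, and curve selection. The last step of Theorem 2 is a bounded likelihood ratio calculation of the kind used in sensitivity analysis (Tan 2006).

## II. A low-level formula for discontinuities

Consider a sharp design with cutoffs $c_1<\dots<c_J$, treatment $D=\sum_j 1\{R\ge c_j\}$, and potential outcomes $Y(0),\dots,Y(J)$. The usual design has $J=1$, and we then write $c$ for $c_1$. A *design* is a joint distribution of $(X,R,Y(0),\dots,Y(J))$.

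For $Z\in\{X,R\}$ and a random variable $W$, define
$$
g_{Z,W}(r)=E[W\mid Z=r]f_Z(r),\qquad 
\Delta_Z(W)=\big(g_{Z,W}(c_{j+})-g_{Z,W}(c_{j-})\big)_{j=1}^J ,
$$
where the subscripts $\pm$ denote one-sided limits. Every design is required to satisfy the regularity conditions of Assumption 3 in Appendix A, which also defines *regular* variables $W$. Following Ishihara and Sawada, every design is also required to be locally randomized before manipulation.

**Assumption 1.** $\Delta_X(W)=0$ for $W\in\{1,Y(0),\dots,Y(J)\}$.

The null hypothesis of the density test is
$$
f_R(c_{j+})=f_R(c_{j-})>0\quad\text{for all } j. \tag{1}
$$
The continuity condition for identification is
$$
E[Y(d)\mid R=c_{j+}]=E[Y(d)\mid R=c_{j-}]\quad\text{for all } j,d. \tag{2}
$$
Under (1), condition (2) is equivalent to $\Delta_R(Y(d))=0$ for all $d$.

For a move from $x$ to $r$, let $m=m(x,r)$ be the smallest distance from either endpoint to any cutoff. When $m>0$, define the *footprint* of the move as
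$$
v(x,r)=m\,\{z(r)-z(x)\},\qquad z(r)=\Big(\frac1{r-c_1},\dots,\frac1{r-c_J}\Big).
$$
Each coordinate of $mz(x)$ and of $mz(r)$ lies in $[-1,1]$. Inside expectations, $m$ and $v$ are evaluated at $(X,R)$. We write $a^\pm=\max(\pm a,0)$ and
$$
\langle G\rangle_\varepsilon=\frac{1}{\log(1/\varepsilon)}\,E\Big[\frac{G}{m}\,1\{m>\varepsilon\}\Big].
$$
All limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$.

**Proposition 1.** *For every regular $W$,*
$$
\Delta_R(W)-\Delta_X(W)=\lim\,\langle Wv\rangle_\varepsilon. \tag{3}
$$

*Proof.* We show that, for $Z\in\{X,R\}$ and each $j$,
$$
\lim\,\big\langle W\,(m z_j(Z))^\pm\big\rangle_\varepsilon=g_{Z,W}(c_{j\pm}). \tag{4}
$$
For a small fixed $\delta>0$,
$$
E\big[Wz_j(Z)^\pm 1\{|Z-c_j|>\varepsilon\}\big]
=\int_\varepsilon^\delta \frac{g_{Z,W}(c_j\pm t)}{t}\,dt+O(1)
=\{g_{Z,W}(c_{j\pm})+o(1)\}\log\frac1\varepsilon .
$$
The event $\{m>\varepsilon\}$ is contained in $\{|Z-c_j|>\varepsilon\}$. Replacing the larger event by the smaller one changes the expectation by at most $\varepsilon^{-1}E[|W|1\{m\le\varepsilon\}]$. This is $O(1)$ by Assumption 3, because $|W|\le 1+W^2$. Hence (4) holds, and taking differences gives (3). ∎

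Thus discontinuities are averages of changes in the reciprocal. In particular, a move need not cross the cutoff to create one.

**Example 1.** Let $c=0$, let $X$ be uniform on $(-1,1)$, and let $Y(0)=Y(1)=Y$ be an independent fair coin. A teacher sets $R=2X$ for all passing students with $Y=1$. She also sets $R=-X$ for a random quarter of the failing students with $Y=0$. The two footprints are $-1/2$ and $2$.

The realized density is $\frac4{16}+\frac3{16}$ on $(-1,0)$ and $\frac2{16}+\frac5{16}$ on $(0,1)$, so it is flat through the cutoff. Yet $E[Y\mid R=r]$ falls from $4/7$ to $2/7$, although the treatment has no effect.

## III. Manipulation-robust restrictions

A *restriction* is a Borel set $A\subset\mathbb R^2$ containing the diagonal, so that leaving a score unchanged is always allowed. A design *obeys* $A$ if $(X,R)\in A$ almost surely. We call $A$ *manipulation-robust* if (1) implies (2) in every design that obeys it.

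A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equalities and inequalities. Monotonicity, one-sided crossing of the cutoff, and caps on absolute or relative changes are all of this kind.

Let $L(A)$ be the set of limits $(\alpha,\beta)$ of $(mz(x),mz(r))$ along sequences in $A$ with $0<m\to0$. Let
$$
V(A)=\{\beta-\alpha:(\alpha,\beta)\in L(A)\}
$$
be the set of limiting footprints. Both sets are compact, and neither involves a distribution.

**Assumption 2 (Reciprocal monotonicity).** There is $p\in\mathbb R^J$ such that $p\cdot v>0$ for every nonzero $v\in V(A)$.

Because $p\cdot v(x,r)=m\{\Phi(r)-\Phi(x)\}$ for $\Phi(r)=\sum_jp_j/(r-c_j)$, the assumption says that every move with a first-order footprint increases $\Phi$.

**Theorem 1.**

*(i) Every restriction satisfying Assumption 2 is manipulation-robust. Moreover, every design that obeys it has $p\cdot\Delta_R(1)\ge0$, and equality implies $\Delta_R(1)=0$ and $\Delta_R(Y(d))=0$ for all $d$.*

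*(ii) If a semialgebraic restriction violates Assumption 2, it is not manipulation-robust. Some design that obeys it has a binary outcome $Y=Y(0)=\dots=Y(J)$, a density $f_R$ that is a positive constant near the cutoffs, and a jump in $E[Y\mid R=r]$ at some cutoff.*

*Proof.* See Appendix A. ∎

By part (ii), tests for kinks or other local irregularities of the density cannot repair a failure of Assumption 2. For $J=1$, the assumption says that $V(A)$ does not contain numbers of both signs. Since $v$ is bounded, this gives the following statement.

**Corollary 1.** *With one cutoff, a semialgebraic restriction is manipulation-robust if and only if, uniformly on $A$ as $0<m\to0$,*
$$
\frac1{r-c}-\frac1{x-c}\ \ge\ -o(1/m), \tag{5}
$$
*or the same holds with the sign of the left side reversed.*

Without the error term, (5) permits three kinds of moves: $x<c<r$, $\ c<r\le x$, and $r\le x<c$. The first is the one-sided crossing of Ishihara and Sawada. Apart from staying put, the other two lower the score. Hence upward monotonicity, $r\ge x$, points the right way for moves across the cutoff and the wrong way for moves on either side of it.

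We next measure how badly a restriction can fail. Let $J=1$, and let $C(A)\subset\mathbb R^4$ be the convex cone generated by the vectors $(\alpha^-,\alpha^+,\beta^-,\beta^+)$ for $(\alpha,\beta)\in L(A)$. Let $\underline\lambda$ and $\overline\lambda$ be the infimum and supremum of
$$
\{\lambda:\ (f,f,1,\lambda)\in C(A)\text{ for some } f\ge0\}.
$$
The diagonal puts $(1,1,1,1)$ in $C(A)$, so $0\le\underline\lambda\le1\le\overline\lambda\le\infty$.

**Theorem 2.** *Let $J=1$ and let $A$ be semialgebraic. Among designs that obey $A$, satisfy (1), and have outcomes in $[0,1]$,*
$$
\sup\big|E[Y(d)\mid R=c_+]-E[Y(d)\mid R=c_-]\big|
=\left(\frac1{\overline\lambda-1}+\frac1{1-\underline\lambda}\right)^{-1}, \tag{6}
$$
*where $1/0=\infty$ and $1/\infty=0$. For any Borel restriction, the right side is an upper bound.*

*Proof.* See Appendix A. ∎

For $d=0$, the difference in (6) is the bias of the RD estimand for the average effect on units just above the cutoff.

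**Remark 1.** Theorem 1(ii) needs some condition on the shape of $A$. Suppose that no one can enter or leave a score whose distance from $c$ lies in $\bigcup_n[4^{-n},2\cdot4^{-n}]$, while all other moves are allowed. Then $V(A)$ contains $1$ and $-1$. However, $g_{R,W}=g_{X,W}$ almost everywhere on the protected scores, so the mere existence of one-sided limits forces $\Delta_R(W)=\Delta_X(W)$.

## IV. Discussion for empirical practice

### A. Sensitivity to small manipulations

Theorem 2 turns a description of grading practice into a bound on hidden bias. In the table, $c=0$, $\Gamma\ge1$, $\eta>0$, and "crossing" means $x<0\le r$.

| Permitted changes | $\underline\lambda$ | $\overline\lambda$ | Largest hidden bias |
|---|---|---|---|
| Crossing, or $0<x\le r\le\Gamma x$ | $\Gamma^{-1}$ | $\infty$ | $1-\Gamma^{-1}$ |
| $\Gamma^{-1}\le r/x\le\Gamma$ | $\Gamma^{-2}$ | $\Gamma^2$ | $(\Gamma^2-1)/(\Gamma^2+1)$ |
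| Crossing, or $\Gamma^{-1}\le r/x\le\Gamma$ | $\Gamma^{-2}$ | $\infty$ | $1-\Gamma^{-2}$ |
| $0\le r-x\le\eta$ | $0$ | $\infty$ | $1$ |

The entries follow from the generators of $C(A)$. A move $r=kx$ with $k>0$ generates the ray through $(1,0,1/k,0)$ on the left and through $(0,1,0,1/k)$ on the right. Crossing generates the cone spanned by $(1,0,0,0)$ and $(0,0,0,1)$. The last restriction generates both $(0,0,1,0)$ and $(0,0,0,1)$.

In the second row, nobody's treatment changes, yet $\Gamma=1.1$ can hide a bias of 9.5 percentage points. In the last row, an absolute cap on monotone manipulation gives no protection, however small the cap is.

### B. Illustrations with several cutoffs

Suppose that grade boundaries lie at $c_1=55$ and $c_2=65$, and consider three practices.

- (a) Scores in $[60,65)$ are raised into $[65,70]$. The limiting footprints are positive multiples of $(0,1)$.
- (b) Scores in $[65,70]$ receive a ten-point penalty. The limiting footprint is $(1,-1)$.
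- (c) Scores in $[55,60]$ are marked down into $[45,50]$. The limiting footprint is $(-1,0)$.

Under (a) and (b), students cross 65 in both directions, and a continuous density there does not imply identification. Nevertheless, Assumption 2 holds with $p=(2,1)$, so continuity at both boundaries identifies the effects at both. A researcher interested only in 65 should therefore also test at 55.

Any two of the practices are robust together: take $p=(-1,1)$ for (a) and (c), and $p=(-1,-2)$ for (b) and (c). All three are not, because the displayed footprints sum to zero.

Theorem 1(i) also reduces the $J$ null hypotheses to the single equation $p\cdot\Delta_R(1)=0$, with a one-sided alternative. The weights matter. Pooling observations by their distance to the nearest cutoff uses $p=(1,1)$, which cannot see practice (b).

## V. Conclusion

Among semialgebraic restrictions on score changes, reciprocal monotonicity is exactly the assumption under which the null of the density test implies identification. With one cutoff, it corrects McCrary's condition, enlarges one-sided crossing, and comes with an exact bias formula when it fails. With several cutoffs, it admits two-sided manipulation. Appendix B treats multi-dimensional scores.

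Three limitations remain. The results concern the population null hypothesis, not non-rejection in a finite sample. The necessity statements cover restrictions on possible moves, not assumptions about the distribution of who makes them. Finally, the multi-dimensional necessity statement allows designs without a joint density, and we do not characterize robustness within the smaller class that has one.

## Appendix A. Regularity conditions and proofs

**Assumption 3 (Regularity conditions).** $X$ and $R$ have densities on a neighborhood of the cutoffs, and the variables $1,Y(0),\dots,Y(J)$ are regular. A variable $W$ is *regular* if

(i) $g_{X,W}$ and $g_{R,W}$ have finite one-sided limits at each cutoff, and

(ii) $E[W^2]<\infty$ and $E[W^21\{m\le h\}]=O(h)$ as $h\downarrow0$.

For bounded $W$, part (ii) follows from the boundedness of the densities near the cutoffs. Some such condition is needed even under one-sided crossing. To see this, let $c=0$ and let $X$ be uniform on $(-1,1)$. Move a unit at $x<0$ to $x+3$ with probability $|x|$. Give it the outcome $1/|x|$ if it moves and $0$ otherwise, and give units with $X\ge0$ the outcome $1$. Then $E[Y\mid X]=1$ and $f_R$ is continuous at zero, but (2) fails.

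**Lemma 1.** *Let a design obey $A$, and let $W$ be regular.*

*(a) $\limsup\langle W^2\rangle_\varepsilon<\infty$.*

*(b) If $W\ge0$, and $\phi$ is continuous on $\mathbb R^{2J}$ and nonnegative on $L(A)$, then $\liminf\langle W\phi(mz(X),mz(R))\rangle_\varepsilon\ge0$.*

*Proof.* (a) By Assumption 3(ii), $E[W^2m^{-1}1\{2^{-k-1}<m\le2^{-k}\}]$ is bounded uniformly in $k\ge0$. The range $(\varepsilon,1]$ meets $O(\log(1/\varepsilon))$ of these intervals, and $\{m>1\}$ contributes at most $E[W^2]$.

(b) Fix $\eta>0$. By compactness of $[-1,1]^{2J}$ and the definition of $L(A)$, there is $\delta>0$ such that $\phi(mz(x),mz(r))\ge-\eta$ on $A\cap\{0<m<\delta\}$. The event $\{m\ge\delta\}$ contributes $O(1/\log(1/\varepsilon))$. The lower limit is therefore at least $-\eta\limsup\langle W\rangle_\varepsilon$. This upper limit is finite by (a), since $W\le 1+W^2$. Let $\eta\downarrow0$. ∎

We use three standard facts (Bochnak, Coste, and Roy 1998; van den Dries 1998).

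- **F1.** The image of a semialgebraic set under a semialgebraic map is semialgebraic.
- **F2.** If $y$ lies in the closure of a semialgebraic set $S$, there is a continuous semialgebraic curve $\gamma$ on $[0,1]$ with $\gamma(0)=y$ and $\gamma((0,1])\subset S$.
- **F3.** A semialgebraic function on $(0,1)$ is, on some interval $(0,t_0)$, continuously differentiable and either constant or strictly monotone. Its derivative is semialgebraic. In particular, both have limits in $[-\infty,\infty]$ at zero.

**Lemma 2.** *Let $A$ be semialgebraic and let $(\alpha,\beta)\in L(A)$. There is a finite measure on $A$ whose two marginals have densities near the cutoffs, with limits $\alpha_j^\pm$ and $\beta_j^\pm$, respectively, at $c_{j\pm}$.*

*Proof.* By F1, the set $\{(m,mz(x),mz(r)):(x,r)\in A,\ m>0\}$ is semialgebraic. Its closure contains $(0,\alpha,\beta)$, and each of its points determines $(x,r)$ by rational functions. Take a curve from F2. Along it, $m$ is positive and tends to zero, so by F3 we can use $m$ as the parameter near zero. We obtain semialgebraic moves $(x(t),r(t))\in A$, $0<t<t_0$, with
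$$
m(x(t),r(t))=t,\qquad tz(x(t))\to\alpha,\qquad tz(r(t))\to\beta .
$$
Take the image of Lebesgue measure on $(0,t_0)$ under this curve, decreasing $t_0$ as needed below.

Fix $j$. By F3, $x(t)$ has a limit. If the limit is not $c_j$, then $\alpha_j=0$ and the first marginal vanishes near $c_j$.

If the limit is $c_j$, then $x(t)$ stays on one side of $c_j$, and $u(t)=|x(t)-c_j|\ge t$ is strictly increasing and continuously differentiable. The derivative $u'$ has a limit by F3. By the mean value theorem, this limit equals $\lim u(t)/t=1/|\alpha_j|\in[1,\infty]$. The first marginal therefore has density $1/u'(t)\to|\alpha_j|$ at $x(t)$, and density zero on the other side of $c_j$. If $\alpha_j\neq0$, its sign gives the occupied side. The same argument applies to $r(t)$. ∎

*Proof of Theorem 1.* We first show that $U=\{v/|v|:v\in V(A),\ v\ne0\}$ is compact. Let $(\alpha,\beta)\in L(A)$. A score cannot approach two cutoffs at once, so each of $\alpha$ and $\beta$ has at most one nonzero coordinate. By the definition of $m$, some coordinate of $(\alpha,\beta)$ has absolute value one. Hence $\beta-\alpha$ either lies on a coordinate axis or has norm at least one. It follows that $U$ is the union of a finite set and a continuous image of the compact set $\{v\in V(A):|v|\ge1\}$.

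(i) By compactness of $U$, there is $\kappa>0$ with $p\cdot v\ge\kappa|v|$ on $V(A)$. Apply Lemma 1(b) with $W=1$ and $\phi=p\cdot(\beta-\alpha)-\kappa|\beta-\alpha|$. By Proposition 1 and Assumption 1,
$$
0\le\kappa\limsup\langle|v|\rangle_\varepsilon\le p\cdot\Delta_R(1). \tag{7}
$$
For $W\in\{1,Y(0),\dots,Y(J)\}$, Proposition 1 and the Cauchy–Schwarz inequality give
$$
|\Delta_R(W)|^2\le\limsup\langle W^2|v|\rangle_\varepsilon\cdot\limsup\langle|v|\rangle_\varepsilon. \tag{8}
$$
The first factor is finite by Lemma 1(a), because $v$ is bounded. If $p\cdot\Delta_R(1)=0$, the second factor vanishes by (7).

(ii) The convex hull of $U$ is compact. If it did not contain zero, strict separation would give Assumption 2. Hence there are nonzero vectors $v_i=\beta_i-\alpha_i$, with $(\alpha_i,\beta_i)\in L(A)$, and weights $w_i>0$ such that $\sum_{i=1}^nw_iv_i=0$.

For each $i$, take the measure from Lemma 2. Add non-manipulators with constant density $\alpha_{ij}^-$ just to the right of each $c_j$ and $\alpha_{ij}^+$ just to its left. Call the result group $i$. Its density of $X$ has both limits equal to $|\alpha_{ij}|$ at $c_j$. Its density of $R$ jumps there by
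$$
(\beta_{ij}^++\alpha_{ij}^-)-(\beta_{ij}^-+\alpha_{ij}^+)=v_{ij}.
$$

Combine the groups with weights $w_i$. The resulting density $f$ of $R$ has finite and equal one-sided limits at every cutoff. Choose a bounded neighborhood $N$ of the cutoffs and a constant $K>\sup_Nf$. Add further non-manipulators with density $K-f$ on $N$, and normalize the total mass to one.

Set every potential outcome equal to the indicator $Y$ of group 1. The design obeys $A$ and satisfies Assumptions 1 and 3. Its density $f_R$ is a positive constant on $N$, and $\Delta_R(Y)$ is a positive multiple of $v_1\ne0$. ∎

*Proof of Theorem 2.* We begin with the upper bound. The generators of $C(A)$ form a compact set of nonnegative vectors whose coordinates sum to at least one, so $C(A)$ is closed. For $W\in\{Y(d),1-Y(d)\}$, put
$$
F(W)=\big(g_{X,W}(c_-),\,g_{X,W}(c_+),\,g_{R,W}(c_-),\,g_{R,W}(c_+)\big).
$$
By (4) and Lemma 1(b), every linear functional that is nonnegative on $C(A)$ is nonnegative at $F(W)$. Hence $F(W)\in C(A)$. By Assumption 1, it has the form $(f,f,g_-,g_+)$.

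Adding $\eta(1,1,1,1)\in C(A)$ shows that $(g_++\eta)/(g_-+\eta)\in[\underline\lambda,\overline\lambda]$ for all $\eta>0$. Thus $g_+\ge\underline\lambda g_-$, and $g_+\le\overline\lambda g_-$ if $\overline\lambda<\infty$.

Write $y_\pm=E[Y(d)\mid R=c_\pm]$ and $\delta=y_+-y_-$. There is nothing to prove if $\delta=0$. Otherwise, replacing $Y(d)$ by $1-Y(d)$ if necessary, assume $\delta>0$. Under (1), the two inequalities yield
$$
\frac{\delta}{1-\underline\lambda}\le1-y_-,\qquad \frac{\delta}{\overline\lambda-1}\le y_- .
$$
Adding them gives the upper bound.

For the lower bound, we may assume $\underline\lambda<1<\overline\lambda$, since otherwise the right side of (6) is zero. Choose $(f_i,f_i,1,\lambda_i)\in C(A)$, $i=0,1$, with $\lambda_0<1<\lambda_1$. Each vector is a finite nonnegative combination of generators. By Lemma 2, it is the vector of one-sided density limits of a finite measure $\mu_i$ on $A$.

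Let $w=(1-\lambda_0)/(\lambda_1-\lambda_0)$. Normalize $w\mu_1+(1-w)\mu_0$, and set both potential outcomes to $i$ on component $i$. Assumptions 1 and 3 hold, and so does (1), because $w\lambda_1+(1-w)\lambda_0=1$. The conditional mean jumps by
$$
w(\lambda_1-1)=\Big(\frac1{\lambda_1-1}+\frac1{1-\lambda_0}\Big)^{-1}.
$$
Let $\lambda_0\to\underline\lambda$ and $\lambda_1\to\overline\lambda$. ∎

## Appendix B. General case

Write a multi-dimensional score as $(s,b)\in\mathbb R\times\mathcal B$. Units with $s\ge0$ are treated, and $b$ is a location along the boundary, ranging over a compact semialgebraic set $\mathcal B$. If two centered scores must both be nonnegative, one can take $s=\min(r_1,r_2)$ and $b=r_1-r_2$.

For a move from $(s,b)$ to $(s',b')$, put $m=\min(|s|,|s'|)$ and call $(m/s,b,m/s',b')$ the *normalized move*. Let $L(A)$ be the compact set of its limits along $A$ as $0<m\to0$. For $\ell=(a,b,a',b')$ and a continuous function $p$ on $\mathcal B$, define
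$$
v_\ell[p]=a'p(b')-a\,p(b),\qquad \|v_\ell\|=\sup\{v_\ell[p]:|p|\le1,\ p\text{ is 1-Lipschitz}\}.
$$
Both quantities are continuous in $\ell$.

We keep the moment bounds of Assumption 3(ii). In place of densities, we require the limits
$$
g^\pm_{Z,W}[p]=\lim_{h\downarrow0}h^{-1}E\big[Wp(B)1\{0<\pm S\le h\}\big]
$$
to exist for $Z=(S,B)\in\{X,R\}$, $W\in\{1,Y(0),Y(1)\}$, and all continuous $p$. Put $\Delta_Z(W)=g^+_{Z,W}-g^-_{Z,W}$, which is a bounded linear functional of $p$, and impose Assumption 1.

A restriction is manipulation-robust if $\Delta_R(1)=0$ implies $\Delta_R(Y(d))=0$ for both $d$ in every design that obeys it. With a bounded joint density and bounded conditional means that have one-sided limits, these two equations express continuity of $f_R$ and of $E[Y(d)\mid R=\cdot\,]f_R$ at almost every boundary point.

**Theorem 3.** *A semialgebraic restriction is manipulation-robust if and only if, for every $\eta>0$, there is a continuous $p$ such that*
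$$
v_\ell[p]\ge\|v_\ell\|-\eta\quad\text{for all }\ell\in L(A). \tag{9}
$$
*The condition is sufficient for every Borel restriction.*

*Proof. Sufficiency.* Let $G(h)=E[Wp(B)1\{0<\pm S\le h\}]$. Integration by parts gives
$$
\int_{(\varepsilon,1]}\frac{dG(h)}h=\int_\varepsilon^1\frac{G(h)}{h^2}\,dh+O(1)=\{g^\pm_{Z,W}[p]+o(1)\}\log\frac1\varepsilon .
$$
The rest of the proof of Proposition 1 is unchanged, so $\Delta_R(W)[p]=\lim\langle Wv[p]\rangle_\varepsilon$, where $v$ is evaluated at the unit's normalized move. The proof of Lemma 1 also applies to continuous functions of that move.

If $\Delta_R(1)=0$, then (9) and Lemma 1(b) give $\limsup\langle\|v\|\rangle_\varepsilon\le\eta\limsup\langle1\rangle_\varepsilon$ for every $\eta>0$. Hence $\langle\|v\|\rangle_\varepsilon\to0$. As in (8), $\Delta_R(Y(d))$ vanishes on Lipschitz functions, and by density it vanishes on all continuous functions.

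*Necessity.* Suppose that no $p$ satisfies (9) for some $\eta>0$. We use the minimax theorem of Sion (1958): for a function that is affine and continuous in each argument, a minimum over a compact convex set commutes with a supremum over a convex set. Apply it to $\int(v_\ell[p]-\|v_\ell\|)\,d\pi(\ell)$, where $\pi$ ranges over the weakly compact set of probability measures on $L(A)$. It yields a $\pi$ for which the integral is at most $-\eta$ for every $p$. Since $p$ can be multiplied by any real number,
$$
\int v_\ell[p]\,d\pi=0\ \text{ for all }p,\qquad \int\|v_\ell\|\,d\pi\ge\eta .
$$
Choose $\ell_0$ in the support of $\pi$ and a continuous $\varphi$ with $v_{\ell_0}[\varphi]>0$. Then $\pi(v_\ell[\varphi]>0)>0$.

We now construct a design from $\pi$. Let $\ell_1,\ell_2,\dots$ be dense in $L(A)$. As in Lemma 2, there are curves $\gamma_i(t)\in A$ with $m=t$ whose normalized moves tend to $\ell_i$. Choose $t_n$ strictly decreasing to zero so that, for $i\le n$ and $t<t_n$, the move $\gamma_i(t)$ is defined and its normalized move is within $1/n$ of $\ell_i$.

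For $t\in[t_{n+1},t_n)$, set $\gamma(\ell,t)=\gamma_i(t)$, where $\ell_i$ is the first of $\ell_1,\dots,\ell_n$ nearest to $\ell$. This map is Borel, and its normalized move tends to $\ell$ as $t\downarrow0$.

Draw $\ell\sim\pi$ and, independently, $T$ uniform on $(0,t_1)$. With probability one half, set $(X,R)=\gamma(\ell,T)$. Otherwise set $X=R=(-s,b)$, where $(s,b)$ is the starting point of that move. Let $Y(0)=Y(1)=1\{v_\ell[\varphi]>0\}$. Since $m\ge T$, the moment bounds hold.

Substitute $t=hu$. The move $\gamma(\ell,t)$ ends in $\{0<\pm s'\le h\}$ exactly when $\pm t/s'\ge u$, which requires $u\le1$. For fixed $u$, $t/s'\to a'$ as $h\downarrow0$. The same reasoning applies to the starting point. Dominated convergence therefore gives
$$
g^\pm_{X,W}[p]=\frac1{2t_1}\int W|a|\,p(b)\,d\pi,\qquad
g^\pm_{R,W}[p]=\frac1{2t_1}\int W\{(a')^\pm p(b')+a^\mp p(b)\}\,d\pi .
$$
Thus Assumption 1 holds and $\Delta_R(W)[p]=(2t_1)^{-1}\int Wv_\ell[p]\,d\pi$. It follows that $\Delta_R(1)=0$, whereas $\Delta_R(Y(d))[\varphi]>0$. ∎

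For example, if every manipulator moves from control to treatment, then $p\equiv1$ satisfies (9). One-sidedness in each of two scores separately is not enough. It permits both moves $(r_1,r_2):(-1,\pm t)\to(1,\pm t)$, which give $v_\ell[p]=\pm p(1)$ and $\|v_\ell\|=1$ in the limit. Hence (9) fails for $\eta<1$.

## Appendix C. Comparison with Ishihara and Sawada (2020) and Gerard et al. (2020)

Let $J=1$, and let $M$ indicate manipulation. The one-sided assumption of Ishihara and Sawada has three cases. Case (i) requires $X<c\le R$ when $M=1$, which implies (5).

The other two cases involve distributional conditions, but the sufficiency argument covers them too. Let $W$ and $WM$ be regular for $W\in\{1,Y(0),Y(1)\}$. Since $R=X$ when $M=0$, Assumption 1 gives
$$
\Delta_R(W)=\Delta_R(WM)-\Delta_X(WM).
$$
In case (ii), $\Delta_X(WM)=0$ and manipulators have $R\ge c$. In case (iii), $\Delta_R(WM)=0$ and manipulators have $X<c$. By (4), $\Delta_R(W)=\lim\langle W\tilde v\rangle_\varepsilon$, with $\tilde v=Mm/(R-c)$ in case (ii) and $\tilde v=Mm/(c-X)$ in case (iii). In both cases $0\le\tilde v\le1$, so (7) and (8) hold with $\tilde v$ in place of $v$ and $p=\kappa=1$. The three cases are therefore one inequality, in which the reciprocal of a locally randomized score counts as zero.

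The sharp-design bounds of Gerard, Rokkanen, and Rothe rest on the decomposition
$$
F_{Y(1)\mid R=c_+}=(1-\tau)F_{Y(1)\mid R=c_-}+\tau H,\qquad \tau=1-\frac{f_R(c_-)}{f_R(c_+)}\ge0, \tag{10}
$$
for some distribution function $H$. Suppose that the limiting distributions exist, that both density limits are positive, and that Assumptions 1 and 3 extend to the indicators $W=1\{y<Y(1)\le y'\}$. Then (10) is equivalent to $\Delta_R(W)\ge0$ for all such $W$.

Under (5), this inequality follows from Proposition 1 and Lemma 1(b). If a semialgebraic restriction violates (5), then $V(A)$ has a negative element. Build the corresponding group as in the proof of Theorem 1(ii), add non-manipulators with a positive constant density near $c$, and let $Y(1)$ indicate the group. This design violates (10).

Hence, with one cutoff, a semialgebraic restriction validates the density test exactly when it guarantees (10) or guarantees its mirror image. Section IV.B shows that this equivalence fails with two cutoffs.
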